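# The solution of a Markov decision process by polynomially many averaged policy improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy iteration for a Markov decision process with $N$ states and the average return criterion. Spremann and Gessner, and after them van der Wal, proposed to postpone improvements in states with a small limit probability. We combine this idea with a bonus for visiting such states and with averaging of the old and the new policy. The result is a polynomial policy iteration algorithm, whichever rule selects the switches. It retains only one randomized policy and a threshold, needs only approximate evaluations, and gives upper and lower bounds for the maximal gain.

Suppose the initial policy is completely ergodic, with smallest limit probability $\beta$ and subdominant eigenvalue modulus $\rho$. Then an initial error bound $R$ is reduced to $\alpha$ in $O\big(N^3\log\frac{R}{\alpha\beta(1-\rho)}\big)$ improvement steps, for bounded returns and action sets of any size. A weighted version with exact evaluations replaces $N^3$ by $N^2$. For a discounted process the horizon enters only through its logarithm. A finite multichain process with rational data is solved exactly in polynomially many steps.

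## 1. Introduction and notations

A system moves on the state space $S=\{1,\dots,N\}$, $N\ge2$. In state $i$ an action $a$ is taken from a nonempty set $K_i$. It yields a return $q(a)$, and the next state is drawn from the row vector $p(a)$. The sets $K_i$ may be infinite, but $\Delta q:=\sup q-\inf q$ is assumed finite.

A *policy* $f$ assigns to each state $i$ a probability distribution $f_i$ with finite support in $K_i$. It is *pure* if each $f_i$ is a single action. The averages $q(f_i)$ and $p(f_i)$ form the column vector $q(f)$ and the matrix $P(f)$. If $P(f)$ is irreducible, $\pi(f)$ denotes its invariant distribution (the limit probabilities) and $g(f)=\pi(f)q(f)$ its gain. We call $f$ *completely ergodic* if $P(f)$ is also aperiodic. The maximal gain $g^*$ is the supremum of $\pi q(f)$ over all policies $f$ and all invariant distributions $\pi$ of $P(f)$.

We write $e=(1,\dots,1)^T$, and for a vector $r$:

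- $\overline r$ and $\underline r$ for its largest and smallest component;
- $\Delta r$ for $\overline r-\underline r$.

VAN DER WAL [20] gave a successive approximation version of the policy iteration algorithm of HOWARD [8]. He proved that it is finite for finite action sets if all pure policies are completely ergodic. Its purpose is to economize on the maximizations over the actions. We ask how many of these an algorithm of this type needs.

The known upper bounds grow at least linearly in a horizon, a mean return time or a ratio of limit probabilities [2, 17, 22, 24]; see also [10]. These quantities can be exponential in the size of the data. Howard's algorithm can indeed take exponentially many steps [6, 25], as can the rules of Dantzig and Bland [5] and the softmax gradient method [11]. Polynomial rules are known for deterministic transitions [14, 16]. For general transitions we know of no earlier polynomial rule which forms the next policy from the present one, state by state, using policy evaluations only.

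Section 2 gives such a rule, assuming only that the initial policy is irreducible. Section 3 saves a factor $N$ by using exact evaluations and a matrix inversion. Section 4 treats the ergodic, discounted and multichain cases, and exact solution.

The intermediate policies are randomized and their gains need not increase, so the algorithm is not a simplex pivot rule. We count improvement steps and evaluations, not the sweeps within an evaluation. Also, the result concerns policy iteration and not the complexity of the problem itself. Linear programming solves the finite problem in polynomial time (see [26] for a recent strongly polynomial bound), and cutting plane methods which store many constraints need fewer maximizations [19].

## 2. The algorithm

Howard's algorithm solves $ge+v=q(u)+P(u)v$ for the present pure policy $u$, and then switches in every state to an action maximizing $q(a)+p(a)v$. In [20] the vector $v$ is only approximated, until the residual has a small span. This yields bounds for the gain as in ODONI [13]. Following SPREMANN and GESSNER [18], a state is skipped if its estimated limit probability is below a threshold $\delta$. That threshold is set to zero after two rounds and plays no part in the proof.

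We keep the threshold throughout and make three changes.

1. The threshold applies to the *product* of the limit probability and the improvement.
2. In the evaluation, state $i$ earns a bonus $\delta/\pi_i$.
3. The old and the new policy are averaged, with weights determined by their limit probabilities.

Mixing of policies was used by KAKADE and LANGFORD [9], and bonuses for rarely visited states by AGARWAL et al. [1] among others. Their bounds are polynomial in the horizon.

Put $\eta=1/(1000N^4)$. We call $y$ an *approximation* of a distribution $\pi$ if $\exp(-\eta)\pi\le y\le\exp(\eta)\pi$. So $O(\log N)$ significant digits suffice. The column vector with components $\delta/y_i$ is written $\delta/y$.

**STEP 0.** Take a policy $f=f^0$ with $P(f^0)$ irreducible, and numbers $0<\alpha\le R$ with $R\ge g^*-g(f^0)$. (Any $R\ge\Delta q$ satisfies the last condition.) Put $\delta:=R/(N+1)$.

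**STEP 1.** Find an approximation $y$ of $\pi(f)$.

**STEP 2.** Find $v$ such that
$$r:=q(f)+\delta/y+P(f)v-v\qquad\text{satisfies}\qquad \Delta r\le\frac{\delta}{200N^2}.$$

**STEP 3.** Call an action $a\in K_i$ *eligible* if
$$y_i\,\big[q(a)+p(a)v-q(f_i)-p(f_i)v\big]>\delta .$$
If there are eligible actions, select any nonempty set $J\subseteq S$ together with an eligible action $a_i\in K_i$ for each $i\in J$, and go to STEP 4. If there are none and $(N+1)\delta\le\alpha$, go to STOP. Otherwise put $\delta:=\delta/2$ and go to STEP 2.

**STEP 4.** Let $f'$ use $a_i$ for $i\in J$ and agree with $f$ elsewhere. Find an approximation $y'$ of an invariant distribution $\pi'$ of $P(f')$. Put
$$\lambda:=\frac{1}{5N\max\big(\{1\}\cup\{y'_k/y_k: k\notin J\}\big)},\qquad t_i:=\frac{\lambda y'_i}{(1-\lambda)y_i+\lambda y'_i}\quad(i\in J).$$
For $i\in J$ replace $f_i$ by the mixture $(1-t_i)f_i+t_ia_i$. Go to STEP 1.

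**STOP.** Find $w$ with $\Delta(q(f)+P(f)w-w)\le\alpha$, and let $u_i$ maximize $q(a)+p(a)w$ over the support of $f_i$. Then

(i) $\overline r-\alpha\le g(f)\le g^*\le\overline r$;

(ii) the pure policy $u$ has average return at least $g^*-2\alpha$ from every initial state.

**Remark 1.** The selection in STEP 3 is free. One may take the best eligible action in every state that has one (Howard), the best one overall (Dantzig), or the first one found (Bland). An execution of STEP 4 will be called an *improvement step*.

We first check that the evaluations can be done by successive approximation and that the estimates at STOP are correct. Since $t_i<1$, the matrix $P(f)$ remains irreducible.

**Lemma 1.** The vectors $y,y',v,w$ can each be found by a finite iteration with a verifiable stopping test.

*Proof.* Let $P$ be irreducible with invariant distribution $\pi$, and let $Q=(I+P)/2$. Then $Q^n\to e\pi$, and $\pi_k$ lies between the smallest and the largest entry of column $k$ of $Q^n$. Once these entries differ by at most a factor $\exp(\eta)$ in every column, each row of $Q^n$ is an approximation of $\pi$. For $y'$, do this on a recurrent class of $P(f')$ and put zeros elsewhere.

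In STEP 2 the assignment $v:=v+\frac12(r-r_Ne)$ replaces $r$ by $Qr$, so repeating it gives $\Delta r\to0$. The same applies to $w$. ∎

For every policy $f$, every invariant distribution $\pi$ of $P(f)$ and every vector $v$ we have
$$\pi q(f)=\pi\big(q(f)+P(f)v-v\big).\tag{1}$$
By the definition of $r$,
$$a\in K_i\text{ is eligible}\iff q(a)+p(a)v-v_i>r_i.\tag{2}$$

**Lemma 2.** If no action is eligible, then $\overline r-(N+1)\delta\le g(f)\le g^*\le\overline r$. The estimates at STOP hold.

*Proof.* From (1) and (2) we get $g^*\le\overline r$. With $\pi=\pi(f)$, (1) gives
$$g(f)=\pi r-\delta\sum_k\frac{\pi_k}{y_k}\ \ge\ \overline r-\frac{\delta}{200N^2}-N\exp(\eta)\delta\ \ge\ \overline r-(N+1)\delta .$$
This proves the first assertion and (i). Furthermore
$$q(u)+P(u)w-w\ \ge\ q(f)+P(f)w-w\ \ge\ (g(f)-\alpha)e .$$
By (1), every recurrent class of $u$ has gain at least $g(f)-\alpha\ge g^*-2\alpha$. ∎

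To count the improvement steps we use spanning trees. Let $P=P(f)$ be irreducible and $\pi=\pi(f)$. A *tree with root $s$* has one arc $(k,j)$ leaving each state $k\ne s$, and no cycles. Let $\tau_s$ be the sum, over these trees, of the product of the $P_{kj}$ over the arcs, and let $\tau=\sum_s\tau_s$. We use two classical facts [3, 4]: $\pi_s=\tau_s/\tau$, and $\tau_s$ is the minor of $I-P$ obtained by deleting row and column $s$.

Now weigh the arcs by the flows $X_{kj}=\pi_kP_{kj}$ and define
$$\kappa(f):=\sum_{\text{trees with root }s}\ \prod_{(k,j)}X_{kj}\ =\ \tau_s\prod_{k\ne s}\pi_k\ =\ \tau\prod_{k}\pi_k .\tag{3}$$
The last expression shows that $\kappa(f)$ does not depend on the root. Since $\tau_s$ is at most a product of row sums of $P$, we have $\tau_s\le1$ and $0<\kappa(f)\le1$.

The sum of minors $\tau$ is the product of the nonzero eigenvalues of $I-P$. So if $\pi_k\ge\beta$ for all $k$, and the eigenvalues of $P$ other than $1$ have modulus at most $\rho<1$, then
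$$\kappa(f)\ge\big(\beta(1-\rho)\big)^N.\tag{4}$$

Our measure of progress is
$$\Phi(f,\delta):=\frac{g(f)-g^*}{\delta}+\Big(1+\frac1{2N}\Big)\ln\kappa(f)\ \le\ 0 .$$

Consider one improvement step, leading from $f$ to $f^+$. Let $t_k=0$ for $k\notin J$, and define
$$z_k=\begin{cases}\pi'_k/\pi_k,&k\notin J,\\0,&k\in J,\end{cases}\qquad m=\max(1,\overline z),\qquad \xi_k=\lambda(z_k-1),\qquad c=\lambda m .$$
Then $|\xi_k|\le c$. By the choice of $\lambda$,
$$c=\frac{\sigma}{5N}\quad\text{with}\quad|\ln\sigma|\le2\eta,\qquad\text{and in particular } c\le0.11 .\tag{5}$$

Let $\pi^\circ=(1-\lambda)\pi+\lambda\pi'$. Let $f^\circ$ be the policy that STEP 4 would produce with the exact weights $t^\circ_i=\lambda\pi'_i/\pi^\circ_i$ for $i\in J$, and put $t_k^\circ=0$ for $k\notin J$. For all $k,j$,
$$\pi^\circ_kP(f^\circ)_{kj}=(1-\lambda)\pi_kP(f)_{kj}+\lambda\pi'_kP(f')_{kj}.\tag{6}$$
Summing over $k$ shows that $\pi(f^\circ)=\pi^\circ$. Moreover
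$$\pi^\circ_k(1-t^\circ_k)=(1+\xi_k)\pi_k,\qquad\text{so}\qquad \pi^\circ_kP(f^\circ)_{kj}\ge(1+\xi_k)X_{kj}.\tag{7}$$

We compare $f^+$ with $f^\circ$ entry by entry, as in O'CINNEIDE [12]. The numbers $t_k$ and $1-t_k$ are within a factor $\exp(2\eta)$ of $t_k^\circ$ and $1-t_k^\circ$. The same then holds for the entries of $P(f^+)$ and $P(f^\circ)$. Hence the tree sums $\tau_s$ of these two policies agree within a factor $\exp(2(N-1)\eta)$, and their limit probabilities agree within a factor $\exp(4(N-1)\eta)$. With $\pi^+=\pi(f^+)$, (3) and (7) give
$$\ln\kappa(f^+)\ge\ln\kappa(f^\circ)-4N^2\eta,\qquad \frac{\pi^+_k(1-t_k)}{y_k}\le\exp(4N\eta)(1+\xi_k).\tag{8}$$

**Lemma 3.** In every improvement step
$$\frac{g(f^+)-g(f)}{\delta}\ge-\sum_k\xi_k-\frac{0.01}{N^2},\tag{9}$$
$$\ln\frac{\kappa(f^+)}{\kappa(f)}\ge\sum_k\xi_k-\sum_k\xi_k^2+\lambda-\frac{0.004}{N^2}.\tag{10}$$

*Proof.* By (2), for every state $k$,
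$$q(f^+_k)+p(f^+_k)v-v_k\ \ge\ r_k-(1-t_k)\,\delta/y_k .$$
Apply (1) to $f^+$ and to $f$, and use (8). This gives
$$g(f^+)\ge\underline r-\delta\exp(4N\eta)\sum_k(1+\xi_k),\qquad g(f)\le\overline r-\delta N\exp(-\eta).$$
We have $\exp(4N\eta)-1\le4.01N\eta$, $\sum_k(1+\xi_k)\le1.11N$ and $N\exp(-\eta)\ge N-\frac12N^2\eta$. Therefore
$$\frac{g(f^+)-g(f)}\delta\ge-\sum_k\xi_k-5N^2\eta-\frac1{200N^2},$$
which is (9).

For (10), take the root $s$ in $J$, so that $\xi_s=-\lambda$. Every tree has exactly one arc leaving each $k\neq s$. Hence (7) gives
$$\frac{\kappa(f^\circ)}{\kappa(f)}\ge\prod_{k\ne s}(1+\xi_k)=\frac1{1-\lambda}\prod_k(1+\xi_k).$$
Now use $-\ln(1-\lambda)\ge\lambda$, the inequality $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, and (8). ∎

The sums $\sum_k\xi_k$ in (9) and (10) have opposite signs. So, to first order, any loss of gain is recovered in tree weight, and the root leaves a surplus $\lambda$. Here the threshold is used: a state either takes an eligible action or keeps its transition probabilities unchanged.

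**Lemma 4.** Every improvement step increases $\Phi$ by at least $1/(30N^2)$.

*Proof.* Let $Z=\sum_kz_k$. Then $\sum_k\xi_k=\lambda(Z-N)$ and $\sum_k\xi_k^2\le c\sum_k|\xi_k|\le c\lambda(Z+N)$. Since $1\le1+\frac1{2N}\le\frac54$, Lemma 3 shows that the increase is at least
$$\frac{\lambda(Z-N)}{2N}+\lambda-\frac54\,c\lambda(Z+N)-\frac{0.015}{N^2}=\lambda(Z+N)\,\frac{2-\sigma}{4N}-\frac{0.015}{N^2}.$$
As $Z+N\ge m$, we have $\lambda(Z+N)\ge c$. By (5) the first term on the right is at least $\sigma(2-\sigma)/(20N^2)\ge0.049/N^2$. Finally $0.049-0.015>1/30$. ∎

**Theorem 1.** Let $P(f^0)$ be irreducible and let $\ell=1+\lceil\log_2(R/\alpha)\rceil$. Whatever selections are made in STEP 3, the algorithm reaches STOP after at most
$$30N^2\Big((N+1)\ell+\frac54\ln\frac1{\kappa(f^0)}\Big)$$
improvement steps, and (i) and (ii) hold. If $f^0$ is completely ergodic, with $\beta$ and $\rho$ as in (4), this number is
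$$O\Big(N^3\log\frac{R}{\alpha\beta(1-\rho)}\Big).$$

*Proof.* Initially $\Phi\ge-(N+1)+\frac54\ln\kappa(f^0)$. The threshold is halved at most $\ell-1$ times. Each halving lowers $\Phi$ by $(g^*-g(f))/\delta$, which is at most $N+1$ by Lemma 2. Since $\Phi\le0$, the bound follows from Lemma 4. The estimates follow from Lemma 2, and the last assertion from (4). ∎

**Remark 2.** Only the constants $\beta,\rho$ of the *initial* policy occur. Other policies may be periodic or multichain.

**Remark 3.** There is a geometric explanation. For $U>g(f)$, the pairs $(g,v)$ with $v_N=0$, $g\le U$ and $ge+v\ge q(f)+P(f)v$ form a simplex of volume $(U-g(f))^N/(N!\,\kappa(f))$. If $U=g(f)+(N+1)\delta$, an exact evaluation with bonus computes its centroid, and the eligible actions are the constraints violated there. So the algorithm is related to the simplices method of YAMNITSKY and LEVIN [23], in which a cut through the centroid reduces the volume by a factor $1-\Omega(1/N^2)$. The additional point here is that each new simplex can again be taken to be that of a policy, even when several states are changed at once.

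## 3. A quadratic bound

The bonus and the threshold in section 2 have the same weight in all states. We now choose the weights better. In this section evaluations are exact: $y=\pi$, $y'=\pi'$ and $\Delta r=0$.

Let $b_{ij}\in\mathbb R^{N-1}$ be the difference of the $i$-th and $j$-th unit vectors of $\mathbb R^N$, with the last coordinate deleted. For the present policy define
$$L=\sum_{i,j}X_{ij}b_{ij}b_{ij}^T,\qquad\omega_{ij}=b_{ij}^TL^{-1}b_{ij},\qquad\theta_i=1+\sum_jX_{ij}\omega_{ij}.$$
By irreducibility $L$ is positive definite. The $\omega_{ij}$ are effective resistances, and $\sum_i\theta_i=N+\operatorname{tr}(L^{-1}L)=2N-1$.

The *weighted algorithm* differs from that of section 2 as follows. The weights $\theta_i$ are computed in STEP 1. In state $i$, the bonus in STEP 2 is $\theta_i\delta/\pi_i$ and the threshold for eligibility is $\theta_i\delta$. In STEP 0 and in the stopping test, $N+1$ is replaced by $2N$.

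Relation (2) remains valid, and so does Lemma 2, with $2N$ for $N+1$. We now have $f^+=f^\circ$ and $c=1/(5N)$. The proof of (9) gives
$$\frac{g(f^+)-g(f)}\delta\ge-\sum_k\theta_k\xi_k.\tag{11}$$

This time we also count the contribution of the new actions. Put
$$G_1=\sum_{i\in J}\pi'_i\sum_jp(a_i)_j\,\omega_{ij},\qquad G_2=\sum_{i\in J}\frac{\pi'_i}{\pi_i}.$$
The next lemma rests on a known comparison of a chain with its symmetrization (see [7]). We include the argument.

**Lemma 5.** $G_1+G_2\ge m/2$.

*Proof.* Let $\mu_l=\sum_{i\in J}\pi'_i\,p(a_i)_l$. Invariance of $\pi'$ gives
$$\pi_lz_l-\sum_jz_jX_{jl}=\mu_l\quad(l\notin J),\qquad z=0\text{ on }J.\tag{12}$$
The reversed chain, which moves from $l$ to $j$ with probability $X_{jl}/\pi_l$, is irreducible. Hence (12) has a unique solution for every right-hand side.

Fix $k\notin J$, and let $h=h^k$ be the solution for the $k$-th unit vector. Then $\pi_kh_l$ is the expected number of visits of the reversed chain to $k$ before it enters $J$, starting from $l$. So $0\le h_l\le h_k$.

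Multiply the $l$-th equation by $h_l$ and sum. Both marginals of $X$ equal $\pi$, so we obtain
$$\tfrac12\sum_{j,l}X_{jl}(h_j-h_l)^2=h_k .$$
For $i\in J$, the Cauchy–Schwarz inequality for the quadratic form $L$ now gives $h_k^2=(h_k-h_i)^2\le2\omega_{ik}h_k$. Thus every component of $h^k$ is at most $2\omega_{ik}$, for every $i\in J$. Since $z=\sum_{k\notin J}\mu_kh^k$, it follows that $\overline z\le2G_1$.

This proves the lemma if $\overline z\ge1$. Otherwise $m=1$. Some state satisfies $\pi'_i\ge\pi_i$, and it must then lie in $J$. So $G_2\ge1$. ∎

In place of $\Phi$ we use a determinant potential of the kind familiar from optimal design:
$$\Psi(f,\delta):=\frac{g(f)-g^*}\delta+\ln\det L+\sum_k\ln\pi_k .$$

**Lemma 6.** Every improvement step of the weighted algorithm increases $\Psi$ by at least $1/(30N)$.

*Proof.* By (6), the new matrix is $L_0+\lambda L_1$, where
$$L_0=\sum_{k,j}(1+\xi_k)X_{kj}b_{kj}b_{kj}^T,\qquad L_1=\sum_{i\in J}\sum_j\pi'_i\,p(a_i)_j\,b_{ij}b_{ij}^T .$$
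The symmetric matrix $L^{-1/2}(L_0-L)L^{-1/2}$ has its eigenvalues in $[-c,c]$, and its trace is $\sum_k(\theta_k-1)\xi_k$. For $|\xi|\le c\le0.1$ we have $\ln(1+\xi)\ge\xi-0.6c^2$. Hence
$$\ln\frac{\det L_0}{\det L}\ge\sum_k(\theta_k-1)\xi_k-0.6(N-1)c^2 .$$
The matrices $L_1$ and $(1+c)L-L_0$ are positive semidefinite, so
$$\frac{\det(L_0+\lambda L_1)}{\det L_0}\ge1+\lambda\operatorname{tr}(L_0^{-1}L_1)\ge1+\frac{\lambda G_1}{1+c}.$$
For the limit probabilities,
$$\sum_k\ln\frac{\pi^+_k}{\pi_k}=\sum_k\ln(1+\xi_k)+\sum_{i\in J}\ln\Big(1+\frac{\lambda\pi'_i}{(1-\lambda)\pi_i}\Big)\ge\sum_k\xi_k-0.6Nc^2+\ln(1+\lambda G_2).$$
When these estimates are combined with (11), the terms linear in $\xi$ cancel. Lemma 5 gives $\lambda(G_1+G_2)\ge c/2$. So the increase is at least
$$\ln\Big(1+\frac{c}{2+2c}\Big)-1.2Nc^2\ \ge\ \frac{c}{2+3c}-0.24c\ \ge\ 0.19c\ >\ \frac1{30N}.\qquad∎$$

**Theorem 2.** Let $P(f^0)$ be irreducible and let $\ell$ be as in Theorem 1. Whatever selections are made in STEP 3, the weighted algorithm with exact evaluations reaches STOP after at most
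$$30N\Big(2N\ell+\ln\frac N{\kappa(f^0)^2}\Big)$$
improvement steps, and (i) and (ii) hold. For completely ergodic $f^0$ this number is $O\big(N^2\log\frac R{\alpha\beta(1-\rho)}\big)$.

*Proof.* The diagonal entries of $L$ are at most $2$, and $\prod_k\pi_k\le N^{-N}$. By Hadamard's inequality, $\Psi\le0$.

By the matrix tree theorem [4], $\det L$ is the sum of $\prod X_{kj}$ over all sets of $N-1$ arcs which form a spanning tree when directions are ignored. So $\det L\ge\kappa(f)$. Taking in (3) a root with $\pi_s\ge1/N$ shows that $\prod_k\pi_k\ge\kappa(f)/N$. Hence initially $\Psi\ge-2N-\ln(N/\kappa(f^0)^2)$.

Each of the at most $\ell-1$ halvings lowers $\Psi$ by at most $2N$. Now apply Lemma 6, Lemma 2 and (4). ∎

## 4. The ergodic, the discounted and the multichain case

We state the bounds of this section for the algorithm of section 2. With the weighted algorithm each of them improves by a factor $N$. Standard facts on Markov decision processes are taken from [15].

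Suppose first that the $K_i$ are finite and that every pure policy has one recurrent class, possibly with transient states. This is the case considered in [21]. Let $f^0$ give positive probability to all actions, and let $C$ be a recurrent class of $P(f^0)$. No action leaves $C$, so $C$ contains the recurrent class of every pure policy. We may therefore apply Theorem 1 on $C$ and choose the actions outside $C$ arbitrarily. (If $|C|=1$, one maximization suffices.)

Next let $0\le\gamma<1$ be a discount factor, with no assumption on the chain structure. Put $V(f)=(I-\gamma P(f))^{-1}q(f)$, and let $V^*$ be the optimal value vector. Replace every $p(a)$ by
$$\gamma p(a)+\frac{1-\gamma}N\,e^T.\tag{13}$$
In the new process every policy is completely ergodic, and (4) holds with $\beta=(1-\gamma)/N$ and $\rho=\gamma$. The invariant distribution of $f$ is $\frac{1-\gamma}Ne^T(I-\gamma P(f))^{-1}$, so its gain is $\frac{1-\gamma}Ne^TV(f)$.

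**Theorem 3.** For a discounted process with bounded returns and any $\varepsilon>0$, the algorithm applied to (13) finds a pure policy $u$ with $V(u)\ge V^*-\varepsilon e$ in
$$O\Big(N^3\log\frac{N(1+\Delta q/\varepsilon)}{1-\gamma}\Big)$$
improvement steps, from any initial policy.

*Proof.* Use Theorem 1 with $\alpha=\varepsilon(1-\gamma)/(2N)$ and $R=\Delta q+\alpha$. Pure policies approximate $V^*$ in all states simultaneously, so (ii) gives $e^T(V^*-V(u))\le\varepsilon$. All components of $V^*-V(u)$ are nonnegative. ∎

Howard's algorithm makes the same switches on (13) as on the discounted process, because the relative values differ from $V(u)$ by a multiple of $e$. The discounted examples of ZHONG and YE [25] have encoding length $O(N^2)$ and take exponentially many steps. So Howard's algorithm is exponential on completely ergodic processes for which $\log\frac1\beta$ and $\log\frac1{1-\rho}$ are polynomial in $N$.

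For finite action sets, with $M=\sum_i|K_i|$, the elimination argument of YE [24] removes the dependence on the returns. Suppose all pure policies are completely ergodic, with common constants $\beta,\rho$, and that $\beta$ is known. Given a pure policy $u$, compute its gain and its relative values $v$ exactly, and put
$$R=\max_{i\in S,\ a\in K_i}\big(q(a)+p(a)v-v_i-g(u)\big).$$
If $R=0$, then $u$ is optimal. Otherwise run the algorithm from $f^0=u$ with $\alpha=\beta^2R/3$, and repeat with the resulting pure policy $u'$.

**Theorem 4.** Under these assumptions the restarted algorithm finds an optimal policy in $O\big(MN^3\log\frac1{\beta(1-\rho)}\big)$ improvement steps, for arbitrary real returns. For a finite discounted process the bound is $O\big(MN^3\log\frac N{1-\gamma}\big)$.

*Proof.* By (1) we have $\beta R\le g^*-g(u)\le R$. For the left inequality, switch $u$ in one state to an action attaining $R$. Hence (ii) gives
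$$g^*-g(u')\le\tfrac23\beta^2R<\beta\,(g^*-g(u)).$$

Let $(g^*,v^*)$ solve the optimality equation. For $a\in K_i$ put $s(a)=g^*+v^*_i-q(a)-p(a)v^*\ge0$, and let $s(u)=\max_is(u_i)$. By (1), every pure policy satisfies $\beta s(u)\le g^*-g(u)\le s(u)$. It follows that $s(u')<s(u)$. So there are at most $M$ runs, and Theorem 1 bounds each of them. ∎

For comparison, the bound of [17] for Howard's algorithm is $O\big(\frac M{1-\gamma}\log\frac1{1-\gamma}\big)$.

Finally consider an arbitrary finite undiscounted process. For each pure policy $u$ the system
$$(I-P(u))g=0,\qquad g+(I-P(u))h=q(u)\tag{14}$$
is solvable, and in every solution $g$ is the gain vector $g(u)$. Suppose we know a number $B$ such that for every $u$ there is a solution with $\Delta h\le B$.

The matrix $W=(1-\gamma)(I-\gamma P(u))^{-1}$ is stochastic, and (14) gives $Wq(u)=g(u)+(1-\gamma)(h-WP(u)h)$. Therefore
$$\big|(1-\gamma)V(u)_i-g(u)_i\big|\le(1-\gamma)B\qquad(i\in S).\tag{15}$$

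**Theorem 5.** Let the $K_i$ be finite, with no assumption on the chain structure.

(a) Given $B$ as above and $0<\alpha\le B$, a pure policy whose gain is within $\alpha$ of the maximum in every state is found in $O\big(N^3\log\frac{N(B+\Delta q)}\alpha\big)$ improvement steps.

(b) Let $D$ be a positive integer. If the transition probabilities are multiples of $1/D$ and the returns are integers of absolute value at most $D$, a gain optimal pure policy is found in $O(N^4\log(ND))$ improvement steps.

*Proof.* (a) Apply Theorem 3 with $1-\gamma=\alpha/(3B)$ and $\varepsilon=B$. Let $u$ be the result and $u^*$ a gain optimal pure policy. By (15),
$$g(u)\ge(1-\gamma)V(u)-\tfrac\alpha3e\ge(1-\gamma)V(u^*)-\tfrac{2\alpha}3e\ge g(u^*)-\alpha e .$$

(b) After multiplication by $D$, the system (14) has integer coefficients of absolute value at most $D$, and integer right-hand sides of absolute value at most $D^2$. By Cramer's rule it has a solution whose numerators and denominators are at most $E=(2N)!\,D^{2N+1}$ in absolute value. So we may take $B=2E$, and two different gain components of pure policies differ by at least $E^{-2}$. Now apply (a) with $\alpha=1/(2E^2)$. ∎

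**Remark 4.** In the process (13) all limit probabilities are at least $(1-\gamma)/N$. So $y$ and $y'$ can be rounded to $O(\log\frac N{1-\gamma})$ binary digits, and each improvement step lengthens the description of $f$ by only polynomially many digits. If the evaluations are done by Gaussian elimination, the method of Theorem 5(b) therefore also runs in polynomial time.
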